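# THE PRICE OF UNKNOWN SHARING BEYOND TWO STAGES: POINTWISE BOUNDS FOR POLICY SELECTION IN RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two policies that use the same unknown transition laws can be much easier to compare than to evaluate. How many episodes does the comparison need at a given instance? We study finite episodic models with known rewards, positive transition probabilities, and any known pattern of shared laws. Perturb each law by Gaussian noise with the sampling covariance of $n$ episodes. Let $n^*$ be the smallest $n$ at which the resulting error in the policy gap has $L^q$ norm at most the gap, where $q=\log(2/\delta)$. When each episode runs one of the two policies, we prove that $n^*$ is the pointwise optimal expected cost of uniformly $\delta$-correct selection, for every $\delta\le1/4$. This holds up to an additive coverage term that does not depend on the gap, and up to factors polynomial in the horizon and in a *width* parameter. The factors involve no other measure of model size. The width is one in two-stage models. In an ordinary Markov decision process it is at most the largest ratio $\Lambda$ between two probabilities of moving to the same state. Some polynomial dependence on the width is necessary. A single bootstrap test attains the upper bound with an iterated-logarithmic overhead. The method also determines the cost of identifying a unique optimal policy under unrestricted exploration, up to a coverage term, logarithms, and factors polynomial in the horizon and $\Lambda$. On a uniform chain with $D$ transitions and $S$ states, a sufficiently small gap $\Delta$ costs $(S+q)^{1-1/D}q^{1/D}\Delta^{-2/D}$ episodes, up to factors polynomial in $D$. For fixed $D$ and $\delta$, the usual change-of-measure lower bound misses a factor $S^{1-1/D}$.

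## 1 INTRODUCTION

Reinforcement learning (RL) often ends with a choice between policies. When the candidates pass through the same unknown transition laws, estimation errors move their values together and partly cancel. The amount of cancellation depends on the instance, and so does the evidence needed to trust it.

Anonymous (2027) isolate this effect in a model where an action generates an observed input and an unknown response turns that input into the next state. For one two-stage binary family, they find the cost of choosing between two policies when equality of the input laws is not known. Their answer has a first-order and a second-order term. It shows that the cost is not a function of the policy gap or of the number of sharing groups, and it leaves open what does determine the cost.

Two standard quantities suggest themselves. The Kullback–Leibler (KL) characteristic time is exact as the error probability tends to zero (Garivier & Kaufmann, 2016; Al Marjani et al., 2021; Kone & Jamieson, 2026). First-order variance governs the leading terms of finite-confidence bounds, which then add remainders polynomial in the model size (Narang et al., 2024). We show that neither quantity gives the cost at a fixed confidence level, and we identify one that does. Throughout, rewards are known and transition probabilities are positive.

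First, **a Gaussian moment determines the cost of comparing two policies**. Theorem 2 gives upper and lower bounds at every such instance and every error probability $\delta\le1/4$, when episodes run one of the two policies. The bounds differ by an additive coverage term and by a polynomial in the horizon and the width. For two-stage models the multiplicative constants are absolute, whatever the numbers of states, actions and input categories.

Second, **the same moments govern best-policy identification**. Theorem 3 allows arbitrary adaptive exploration in a Markov decision process (MDP) with a unique optimal policy. Apart from a coverage term, its bounds differ by logarithms and by a polynomial in the horizon and the transition ratio $\Lambda$.

Third, **cancellation occurs at every order and has a dimensional price**. Corollary 7 exhibits each exponent $\Delta^{-2/D}$, together with a factor $S^{1-1/D}$ that no single alternative model detects. The lower bound instead plants correlated random perturbations in several layers at once.

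## 2 PROBLEM FORMULATION

### 2.1 LAYERED MODELS AND SHARED ROWS

An episode consists of $D$ draws. Layer $t$ has a finite alphabet $\Xi_t$ with at least two letters and its own finite set $\mathcal R_t$ of *rows*. Row $r\in\mathcal R_t$ has an unknown law $p_r$ on $\Xi_t$, with all entries positive. Write $p^t=(p_r)_{r\in\mathcal R_t}$.

The initial state $s_1$ is fixed. In state $s_t$, a deterministic policy specifies a known reward, a row $r\in\mathcal R_t$, and a *bypass label* $z$ in a finite set $\mathcal Z_t$. The learner observes a fresh draw $\xi\sim p_r$, and $s_{t+1}=(z,\xi)$. The policy also specifies a known reward at $s_{D+1}$.

Known sharing is expressed by assigning the same row to several state–action pairs. Distinct rows may also have equal laws, but the learner is not told so. Two cases matter most.

- **Observed inputs.** The model of Anonymous (2027) with horizon $H$ has $D=2(H-1)$. An input layer has one row per action, and its bypass label is one of $Z$ nominal states. A response layer has one row per nominal state and category, and no bypass. Knowing that two input laws are equal merges their rows.
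- **Ordinary MDPs.** Here $D=H-1$, the rows are the triples $(h,s,a)$, and $|\mathcal Z_t|=1$.

Partition the rows of layer $t$ into $m_t$ classes. Let $\Lambda_t$ be the largest ratio $p_r(\xi)/p_{r'}(\xi)$ within a class. The *width* is
$$w=\max_{1<t<D}\ \min_{\text{partitions}}\ |\mathcal Z_t|\,m_t\,\Lambda_t,\qquad w=1\ \text{ if } D\le2 .$$
In an ordinary MDP, $w$ is at most
$$\Lambda=\max p_h(s'\mid s,a)/p_h(s'\mid\tilde s,\tilde a).$$
In the observed-input model with at most $m$ distinct input laws per stage and response ratios at most $\Lambda$, we have $w\le\max\{Zm,\Lambda\}$.

### 2.2 POLICY SELECTION

Fix deterministic policies $\pi,\rho$ and let $\theta(p)=V^\pi-V^\rho$. Summing over outcome sequences writes $\theta$ as a form that is linear in each array $p^t$. We use this form for signed arrays too.

In each episode the learner adaptively chooses to run $\pi$ or $\rho$. A procedure is *$\delta$-correct* if, at every positive $p$ with $\theta(p)\ne0$, it stops almost surely and selects the better policy with probability at least $1-\delta$. Let $T^*(p,\delta)$ be the infimum of the expected episode count $\mathbb E_pT$ over these procedures. Correctness is uniform and cost is pointwise, as in Anonymous (2027).

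Let $\omega(r)$ be the probability of visiting $r$ when the policy is chosen by a fair coin. Delete rows that neither policy can reach, and let $d=\sum_t|\mathcal R_t||\Xi_t|$. For $0<\delta\le1/4$, put
$$q=\log(2/\delta)\ge2,\qquad \ell=D+\log d,\qquad n_0=\frac{q+\ell^2}{\min_{r,\xi}\omega(r)p_r(\xi)}.$$
The *coverage term* $n_0$ is, up to its numerator, the time needed to see every transition. It does not depend on the rewards. The letter $c$ denotes absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. The $L^q$ norm of a random variable is $\|\cdot\|_q$.

## 3 WARM-UP: THE GAUSSIAN ERROR OF A POLICY GAP

Write $\Sigma(p_r)=\operatorname{diag}(p_r)-p_rp_r^\top$. Given budgets $N=(N_r)$, let $G_r$ be independent centered Gaussian vectors with covariances $\Sigma(p_r)/N_r$. Define
$$\Phi_q(p,N)=\|\theta(p+G)-\theta(p)\|_q,\qquad n^*=\inf\{n>0:\Phi_q(p,n\omega)\le|\theta(p)|\}. \tag{1}$$
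Multilinearity gives
$$\theta(p+u)-\theta(p)=\sum_{\emptyset\ne J\subseteq[D]}\theta_J(u),$$
where $\theta_J$ uses $u^t$ for $t\in J$ and $p^t$ elsewhere. The terms with $|J|=1$ give the first-order variance. The others remain when that variance vanishes.

**Proposition 1 (Basic properties).** *Let $q'\ge q\ge2$ and $\lambda>0$, and let $G$ have budgets $N$.*

*(a) Enlarging the covariance of any row, within zero-sum vectors, cannot decrease $\|\theta(p+G)-\theta(p)\|_q$ or any $\|\theta_J(G)\|_q$.*

*(b) $\max_J\|\theta_J(G)\|_q\le\Phi_q(p,N)$, and $\Phi_q(p,\lambda N)\le(e^{D/\sqrt\lambda}-1)\max_J\|\theta_J(G)\|_q$.*

*(c) $\Phi_{q'}(p,(2q'/q)N)\le\Phi_q(p,N)$.*

*Proof.* For independent centered Gaussian noise $G'$, multilinearity gives $\mathbb E[\theta(p+G+G')\mid G]=\theta(p+G)$, and likewise for $\theta_J$. Jensen's inequality proves (a).

Multiply each $G^t$ by an independent sign $\eta_t$. Then $\theta_J(G)$ is the average over signs of $\prod_{t\in J}\eta_t\cdot[\theta(p+\eta G)-\theta(p)]$. This proves the first part of (b). The second follows from the triangle inequality, since $\theta_J$ scales by $\lambda^{-|J|/2}$.

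The Ornstein–Uhlenbeck operator with correlation $\varrho$ maps $\theta(p+G)$ to $\theta(p+\varrho G)$. It is a contraction from $L^q$ to $L^{q'}$ when $\varrho^2\le(q-1)/(q'-1)$ (Nelson, 1973). Taking $\varrho^2=q/(2q')$ proves (c). □

The case $q=2$ has a direct meaning. We have
$$\mathbb E(p_r+G_r)(p_r+G_r)^\top=(1-1/N_r)\,p_rp_r^\top+\operatorname{diag}(p_r)/N_r.$$
For $N_r\ge1$, this is the outcome law of two walkers who, on using the same row, share one draw with probability $1/N_r$. A Bellman recursion on pairs of states therefore computes $\Phi_2$. Known sharing lets the walkers couple even when they take different actions.

## 4 ALGORITHM DESIGN

### 4.1 ONE BOOTSTRAP LOOK

The test evaluates (1) at the empirical model with inflated noise. The inflation keeps this statistic stable when the true model is replaced by its estimate. Let $K=c_0D^2$ for a sufficiently large absolute constant $c_0$.

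**Algorithm 1: Look$(\theta,q')$.** The input is a batch of independent episodes.

1. If some pair $(r,\xi)$ used by $\theta$ was observed fewer than $16(q'+\log d)$ times, abstain.
2. Form the row counts $N$, the empirical laws $\hat p$, and $\hat S=\Phi_{q'}(\hat p,N/K)$.
3. If $|\theta(\hat p)|>\hat S/8$, return the sign of $\theta(\hat p)$. Otherwise abstain.

### 4.2 SELECTION AND IDENTIFICATION

**Selection.** Fix an initial size $n_{\rm init}\ge1$. For $j=0,1,\dots$, collect $2^jn_{\rm init}$ fresh episodes, choosing each policy by a fair coin. Run the look with
$$q_j=q+\log(6D)+2\log(j+2),$$
and stop at the first sign returned.

**Identification.** Consider an ordinary MDP with $S$ states and $A\ge2$ actions. Trial $j=0,1,\dots$ uses $q_j=q+\log(6H^2SA^3)+2\log(j+2)$ and starts with a greedy terminal rule $\hat\pi_H$. For $h=H-1,\dots,1$, make all actions active and repeat the following $\lceil\log_2A\rceil$ times.

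1. Collect $2^j$ fresh episodes. Play a fixed action before stage $h$, a uniformly random active action at stage $h$, and $\hat\pi$ afterwards.
2. For each state and each pair of active actions, run the look on the difference of their action values under $\hat\pi$. Remove every action found worse than another.

If each state retains exactly one action, these actions define $\hat\pi_h$. Otherwise abandon the trial. Output $\hat\pi$ from the first completed trial.

## 5 THEORETICAL GUARANTEES AND PROOF MECHANISMS

### 5.1 THE COST OF COMPARING TWO POLICIES

**Theorem 2 (Pointwise price of selection).** *For every model of Section 2, every positive $p$ with $\theta(p)\ne0$, and every $0<\delta\le1/4$,*
$$\frac{n^*}{cD^3w^2}-cwn_0\ \le\ T^*(p,\delta)\ \le\ cD^2\log(2D)\,(n^*+n_0). \tag{2}$$
*The selection rule with $n_{\rm init}=1$ is $\delta$-correct and uses no knowledge of $p$. With $\bar n=D^2(n^*+n_0)$, it satisfies*
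$$\mathbb E_pT\le c\,\bar n\,\big(1+q^{-1}\log(D\log\bar n)\big).$$

For $D\le2$, (2) says that $T^*+n_0\asymp n^*+n_0$. The theorem applies both before and after rows are merged. Evaluating (1) in these two models therefore prices the knowledge of any sharing pattern.

### 5.2 THE COST OF FINDING THE BEST POLICY

Consider an ordinary MDP with known rewards, positive transitions, and a unique optimal action $\pi^*_h(s)$ at every stage and state. Stage one has only the initial state. Let $\bar\omega_h(s)$ be the state occupancy of $\pi^*$.

Exploration is now unrestricted. A procedure is $\delta$-correct if, on every positive model, it stops with a suboptimal policy with probability at most $\delta$. Let $T^\circ(p,\delta)$ be the infimum of $\mathbb E_pT$ over these procedures.

For $h<H$ and $a\ne\pi^*_h(s)$, define
$$\theta_{h,s,a}=Q_h^{\pi^*}(s,\pi_h^*(s))-Q_h^{\pi^*}(s,a),$$
holding $\pi^*$ fixed as the model varies. Let $\Phi_q^{h,s,a}(N,n)$ be its Gaussian error with budget $N$ on row $(h,s,a)$, budget $n\bar\omega_t(s')$ on each row $(t,s',\pi^*_t(s'))$ with $t>h$, and no other noise. Put
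$$N_{h,s,a}(n)=\inf\{N>0:\Phi_q^{h,s,a}(N,n)\le\theta_{h,s,a}(p)\}\in[0,\infty],$$
$$n^\circ=\inf\Big\{n>0:\sum_{a\ne\pi_h^*(s)}N_{h,s,a}(n)\le n\bar\omega_h(s)\ \text{ for all } h<H \text{ and } s\Big\}.$$
Thus $n^\circ$ is the first time at which every state has enough visits to pay for all its comparisons. With $\ell_1=H+\log(S^2AH)$, the coverage term is
$$n_1=\frac{A(q+\ell_1^2)}{\min\bar\omega_h(s)p_h(s'\mid s,a)}.$$

**Theorem 3 (Pointwise price of identification).** *Under these assumptions, for $0<\delta\le1/4$,*
$$T^\circ(p,\delta)\ge\frac{n^\circ}{cH^3\Lambda^3}-c\Lambda n_1.$$
*The identification rule is $\delta$-correct and uses no knowledge of $p$ or $\Lambda$. With $\bar n=H^2\Lambda^2(n^\circ+n_1)$, it satisfies*
$$\mathbb E_pT\le cH\log(2A)\,\bar n\,\big(1+q^{-1}\log(HSA\log\bar n)\big).$$

### 5.3 PROOF MECHANISMS

Both theorems follow from two lemmas, as shown in Appendix D. In each lemma, the episodes may start before the first layer of $\theta$ and may visit rows that $\theta$ does not use.

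**Lemma 4 (Bootstrap certificate).** *Run the look with $q'\ge2$ on $n$ independent episodes of a fixed randomized policy that visits each row $r$ of $\theta$ with probability $\omega(r)>0$. With probability at least $1-6De^{-q'}$, the following both hold.*

*(a) If a sign is returned, then $\theta(p)$ is nonzero and has that sign.*

*(b) A sign is returned if $\theta(p)\ne0$, $\ n\min_{r,\xi}\omega(r)p_r(\xi)\ge32(q'+\log d)$, and $\Phi_{q'}(p,n\omega/(8K))\le|\theta(p)|$.*

*Proof sketch.* Replace the true layers by their estimates one at a time. Each replacement changes the gap and its inflated Gaussian error by a small fraction of that same error. Appendix B gives the complete proof. □

**Lemma 5 (Planted alternatives).** *Let $\theta(p)>0$, and let the integers $N_r$ satisfy $N_rp_r(\xi)\ge900w(q+\ell^2)$ for all $r,\xi$. For a sequential procedure, let $\mathcal E$ be the event that it stops with a specified output after drawing each row $r$ of $\theta$ at most $N_r$ times. Suppose that $\mathbb P_p(\mathcal E)\ge1/2$, and that $\mathbb P_{p'}(\mathcal E)\le\delta$ for every positive $p'$ with $\theta(p')<0$. Then, for an absolute constant $c_1$,*
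$$\Phi_q(p,c_1D^3w^2N)<\theta(p).$$

*Proof sketch.* Otherwise some $\theta_J$ has a large moment. Regroup its tensor into *links*, each joining the outcome of one perturbed layer to the row of the next. Small width forces this tensor to correlate with a product over links. We realize that product as the mean of random rank-one perturbations, with shared signs at the two ends of each link. The perturbations reverse the gap, but their mixture stays close to $p$. Appendix C gives the complete proof. □

### 5.4 HIGHER-ORDER COSTS OF UNKNOWN SHARING

Take two stages and one nominal state. Both first actions have the same positive input law $\mu$ on $C$ categories. Category $\xi$ yields $Y\sim\mathrm{Bern}(m_\xi)$ with $m_\xi\in[1/10,9/10]$. The returns of $\pi$ and $\rho$ are $Y$ and $(1-\varepsilon)Y+\varepsilon/2$, where $0<\varepsilon\le1/2$. Let $\Delta=\mathbb E_\mu m-1/2>0$ and $\kappa^2=\mathrm{Var}_\mu(m)$.

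**Corollary 6 (Many input categories).** *In this family, $T^*+n_0\asymp n^*+n_0$, where*
$$n^*\asymp\frac q{\Delta^2}+\frac{q\kappa^2}{\varepsilon^2\Delta^2}+\frac{\sqrt{q(C+q)}}{\varepsilon\Delta}$$
*if equality of the input laws is unknown, and $n^*\asymp q/\Delta^2+\sqrt{q(C+q)}/\Delta$ if it is known.*

For $C=2$, these are the no-separation orders of Anonymous (2027, Theorem 5).

Next consider a *uniform chain* with $D\ge2$ draws. The policies use different first rows, both uniform on $S\ge2$ states. Each later layer has one row per state, used by both policies. These rows are uniform on $S$ states, except that the last draw is a fair bit. The return is that bit, and $\pi$ also earns a known bonus $\Delta>0$. The change-of-measure lower bound is
$$T_{\rm KL}=\frac{\mathrm{kl}(\delta,1-\delta)}{\max_{\omega'}\inf_{p':\,\theta(p')<0}\sum_r\omega'(r)\mathrm{KL}(p_r\|p'_r)},$$
where $\omega'$ ranges over mixtures of the two policies' occupancies.

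**Corollary 7 (Depth and dimension).** *The uniform chain has $w=1$ and*
$$n^*\asymp(S+q)^{1-1/D}\,q^{1/D}\,\Delta^{-2/D}.$$
*For all sufficiently small $\Delta$, depending on $S,D,\delta$,*
$$\frac{n^*}{cD^3}\le T^*\le cD^2\log(2D)\,n^*,\qquad \frac{T^*}{T_{\rm KL}}\ge\frac{(1+S/q)^{1-1/D}}{cD^3}.$$

The first-order variance is zero on this chain. For fixed $D$, the KL bound has the right order only when $\log(1/\delta)$ is at least of order $S$.

**Proposition 8 (The width cannot be dropped).** *For every integer $b\ge2$ there is a three-layer model of width $2b$, with a variable known bonus $\Delta$, in which $n_0$ is fixed and $n^*\to\infty$ as $\Delta\to0$. For $\delta=1/4$ and all sufficiently small $\Delta$, it has $T^*\le c\,b^{-1/6}\log(b)\,n^*$.*

Appendix E proves these three statements.

## 6 CONCLUSION

For models of bounded width, once every transition is covered, the cost of a policy comparison is set by one moment of its Gaussian plug-in error, up to a polynomial in the horizon. The order of the moment is the logarithm of the inverse error probability, and known sharing enters by merging rows.

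The results assume known rewards and positive transitions, and they do not use a separation margin between input laws. We have not determined the best powers of the horizon and width. We bound episodes only, and make no running-time claim for computing the higher moments.

## A BACKGROUND AND EXTENDED RELATED WORK

**Policy identification.** The closest result is Theorem 5 of Anonymous (2027). It supplies our optimality criterion and the idea of perturbing two factors together. It also treats a separation margin, which we do not.

Al Marjani et al. (2021) and Kone & Jamieson (2026) study the small-$\delta$ regime. Al-Marjani et al. (2023) prove instance-dependent lower bounds by perturbing Gaussian rewards. Narang et al. (2024) exploit cancellation between policies in general tabular MDPs with unknown rewards. Their bound has a remainder of order $\mathrm{poly}(S,A,H)\Delta^{-5/3}$, which they do not claim is tight. Our setting is narrower, but we match the higher-order terms from both sides. That asymptotic bounds can miss finite-confidence costs is known in other forms (Simchowitz et al., 2017; Wagenmaker & Foster, 2023).

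**Degenerate inference and testing.** Vanishing first derivatives are a familiar obstacle in mediation analysis (Miles & Chambaz, 2021; Bei & Navjeevan, 2026). Valiant & Valiant (2017) give a pointwise theory for identity testing.

**Techniques.** The mixture and second-moment method is classical (Ingster & Suslina, 2003). Our Frobenius and operator norms on links follow the pattern of Latała's (2006) chaos estimates. Controlling a polynomial through its derivatives, one block at a time, is in the spirit of Kim & Vu (2000). Liu et al. (2020) use reverse hypercontractivity to prove converse bounds. The new steps are the self-calibrating certificate and the construction of alternatives from the links of an arbitrary instance.

## B PROOF OF LEMMA 4

Put $L=q'+\log d$. The count of $(r,\xi)$ is binomial with mean $e_{r,\xi}=n\omega(r)p_r(\xi)$.

**Step 1. Counts.** Suppose some $e_{r,\xi}<8L$. By Chernoff's bound, that count reaches $16L$ with probability at most $e^{-16L/6}\le e^{-q'}$. Otherwise the look abstains, and the premise of (b) is false, so the lemma holds.

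Assume from now on that all $e_{r,\xi}\ge8L$. With probability at least $1-2de^{-L}=1-2e^{-q'}$, every count lies in $[e_{r,\xi}/2,\,2e_{r,\xi}]$. Call this event $\mathcal E_0$. On it, $N_r/(n\omega(r))\in[1/2,2]$ and $\hat p_r(\xi)/p_r(\xi)\in[1/4,4]$. Since $f^\top\Sigma(p_r)f=\min_a\sum_\xi p_r(\xi)(f(\xi)-a)^2$, it follows that
$$\frac18\,\frac{\Sigma(p_r)}{n\omega(r)}\preceq\frac{\Sigma(\hat p_r)}{N_r}\preceq8\,\frac{\Sigma(p_r)}{n\omega(r)}. \tag{3}$$

**Step 2. One layer.** Fix $\lambda\ge K/8$. Let $G$ be independent of the data, with row covariances $\lambda\Sigma(p_r)/(n\omega(r))$. For an array $v$, put $S_\lambda(v)=\|\theta(v+G)-\theta(v)\|_{q'}$, with the norm taken over $G$.

Generate all episodes in parallel and condition on everything preceding the draws of layer $t$. This fixes the counts $N_r$ in that layer. Suppose they satisfy $N_r\ge n\omega(r)/2$, as they do on $\mathcal E_0$. Then $N_rp_r(\xi)\ge q'$.

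Let $Z=\hat p^t-p^t$, and let $f$ be a linear functional with coefficients $f_r(\xi)$. Then $f(Z)$ is a sum of independent centered terms, with total variance $\sigma^2=\sum_r\mathrm{Var}_{p_r}(f_r)/N_r$. Each term is at most $\sigma/\sqrt{q'}$ in absolute value, because
$$\frac{|f_r(\xi)-\mathbb E_{p_r}f_r|}{N_r}\le\frac{\sqrt{\mathrm{Var}_{p_r}(f_r)/N_r}}{\sqrt{N_rp_r(\xi)}}.$$
Bernstein's inequality gives $\|f(Z)\|_{q'}\le c\sqrt{q'}\sigma$. The Gaussian variable $f(G^t)$ has variance at least $\lambda\sigma^2/2$. Hence
$$\|f(Z)\|_{q'}\le c\lambda^{-1/2}\|f(G^t)\|_{q'}. \tag{4}$$

**Step 3. All layers.** Let $p^{(t)}$ use $\hat p$ in layers $1,\dots,t$ and $p$ afterwards, with an arbitrary law for any unvisited row. Put
$$Y_t=\theta(p^{(t)}+G)-\theta(p^{(t)}),\qquad S_t=\|Y_t\|_{q'}.$$
Let $f(z)$ be $\theta$ evaluated with $z$ in layer $t$ and $p^{(t-1)}+G$ elsewhere. Let $g(z)=\mathbb E_Gf(z)$. Then
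$$\theta(p^{(t)})-\theta(p^{(t-1)})=g(Z),\qquad Y_t-Y_{t-1}=f(Z)-g(Z).$$

The variable $f(G^t)$ is the part of $Y_{t-1}$ that is odd in $G^t$, and $g(G^t)$ is its conditional expectation given $G^t$. Both therefore have norm at most $S_{t-1}$.

Apply (4) with the other layers of $G$ fixed, integrate over those layers, and use Markov's inequality. Except with conditional probability $2e^{-q'}$,
$$\|f(Z)\|_{L^{q'}(G)}\le\frac{S_{t-1}}{16D},\qquad |g(Z)|\le\frac{S_{t-1}}{16D},$$
provided $c_0$ is large enough. It follows that $|S_t-S_{t-1}|\le S_{t-1}/(8D)$.

If this holds for all $t$, every $S_t$ lies in $[\frac78S_0,\frac87S_0]$. Thus, on $\mathcal E_0$ and outside an event of probability $2De^{-q'}$,
$$S_\lambda(\hat p)\le2S_\lambda(p),\qquad |\theta(\hat p)-\theta(p)|\le S_0/14\le S_\lambda(\hat p)/8. \tag{5}$$

**Step 4. Decision.** Use (5) for $\lambda=K/8$ and for $\lambda=8K$. The total failure probability is at most $(2+4D)e^{-q'}\le6De^{-q'}$. By (3) and Proposition 1(a),
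$$S_{K/8}(\hat p)\le\hat S\le S_{8K}(\hat p).$$
Hence $|\theta(\hat p)-\theta(p)|\le\hat S/8$, which proves (a).

Under the premise of (b), all counts are at least $16L$, and $\hat S\le2S_{8K}(p)\le2|\theta(p)|$. Therefore $|\theta(\hat p)|\ge\frac34|\theta(p)|>\hat S/8$. □

## C PROOF OF LEMMA 5

We use two published inequalities.

**(F1)** A polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\mathbb P(f\le\mathbb Ef)\ge e^{-2k}/4$ (O'Donnell, 2014, Theorem 9.24).

**(F2)** On a finite product probability space, let $\mathsf T$ resample each coordinate independently with probability $1/2$. Every positive $F$ satisfies $\mathbb E\log\mathsf TF\ge2\log\mathbb E\sqrt F$ (Mossel et al., 2013, Corollary 1.11, with exponents $0$ and $1/2$).

We also need a fact about tensors. The *$j$th cut rank* of $\mathcal T\in L_0\otimes\dots\otimes L_k$ is its rank as an element of $(L_0\otimes\dots\otimes L_{j-1})\otimes(L_j\otimes\dots\otimes L_k)$.

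**Lemma 9.** *Give each finite-dimensional space $L_j$ a norm $|\cdot|$. Let $I(\mathcal T)$ be the maximum of $\langle\mathcal T,\Gamma_0\otimes\dots\otimes\Gamma_k\rangle$ over $\Gamma_j$ in the dual unit balls. If the cut ranks are at most $\varrho_1,\dots,\varrho_k$, then $\mathcal T$ is a sum of at most $\prod_j\varrho_j$ tensors $B_0\otimes\dots\otimes B_k$, each with $\prod_j|B_j|\le I(\mathcal T)$.*

*Proof.* The case $k=0$ is norm duality. Otherwise $\mathcal T$ lies in $L\otimes L_1\otimes\dots\otimes L_k$ for a subspace $L\subseteq L_0$ of dimension at most $\varrho_1$. Auerbach's lemma gives a basis $e_i$ of $L$ and biorthogonal functionals $e_i^*$, all of norm one. Extend the functionals to $L_0$ without increasing their norms. Then $\mathcal T=\sum_ie_i\otimes\mathcal T_i$, where $\mathcal T_i$ is the contraction of $\mathcal T$ with $e_i^*$. This contraction increases neither $I$ nor the remaining cut ranks, so induction applies. □

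Suppose now that the conclusion of Lemma 5 fails. Put $K_1=c_1Dw^2/4$. Proposition 1(b) with $\lambda=4D^2$, applied to the budgets $K_1N$, gives a set $J=\{t_1<\dots<t_k\}$ with
$$\|\theta_J(G)\|_q>K_1^{k/2}\,\theta(p), \tag{6}$$
where $G$ has budgets $N$. Call $j$ *inner* if $1<j<k$.

**Step 1. Coordinates.** In an inner layer, use a partition attaining the minimum in the definition of the width. In layers $t_1$ and $t_k$, use singleton classes. For each class, write the entrywise minimum of its rows as $\alpha\nu$, where $\nu$ is a probability vector. Let $\alpha_r,\nu_r$ belong to the class of $r$. With $\Lambda_t$ the ratio of the chosen partition,
$$\alpha_r\nu_r\le p_r\le\Lambda_t\alpha_r\nu_r,\qquad \alpha_r\ge1/\Lambda_t.$$

Choose an isometry $O_r$ from $\mathbb R^{|\Xi_t|-1}$ onto the orthogonal complement of $\sqrt{\nu_r}$, depending only on the class. For an array $W_j$ with rows $W_{j,r}\in\mathbb R^{|\Xi_{t_j}|-1}$, define
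$$U_r(\xi)=\sqrt{\nu_r(\xi)/N_r}\,(O_rW_{j,r})(\xi),\qquad u_r=\alpha_rU_r.$$
These vectors sum to zero. Put $\Theta(W_1,\dots,W_k)=\theta_J(u)$.

For standard Gaussian $W$, the vector $u_r$ has covariance $\alpha_r^2\Sigma(\nu_r)/N_r\succeq\Sigma(p_r)/(\Lambda_t^2N_r)$. Proposition 1(a) gives
$$\|\Theta(W)\|_q\ge\|\theta_J(G)\|_q\prod_{j\text{ inner}}\Lambda_{t_j}^{-1}. \tag{7}$$

**Step 2. Links.** Regard $W_j$ as a matrix in $X_j\otimes Y_j$, as follows.

- For inner $j$, $X_j$ indexes the rows and $Y_j=\mathbb R^{|\Xi_{t_j}|-1}$.
- For $j=1$, $X_1=\mathbb R$ and $Y_1$ is the whole array space.
- For $j=k>1$, $X_k$ is the whole array space and $Y_k=\mathbb R$.

Put $L_0=X_1$, $L_k=Y_k$, and $L_j=Y_j\otimes X_{j+1}$ for $1\le j<k$. Then $\Theta(W)=\langle\mathcal T,W_1\otimes\dots\otimes W_k\rangle$ for some $\mathcal T\in L_0\otimes\dots\otimes L_k$. The first and last cut ranks are at most one.

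For inner $j$ and $t=t_j$, the $j$th cut rank is at most $2|\mathcal Z_t|m_t$. To see this, take $W_j=xy^\top$. Rewards collected before draw $t$ contribute nothing to $\Theta$, because the perturbation of layer $t_k$ has zero row sums. Split the remaining sum over trajectories by the policy, the bypass label $z$ at layer $t$, and the class of the row used there. Each part is a product of two factors.

The first factor sums, over the states with that label and class, the signed probability of reaching the state times $\alpha_rx(r)/\sqrt{N_r}$. It depends only on $W_1,\dots,W_{j-1},x$. The second sums $\sqrt{\nu(\xi)}(Oy)(\xi)$ times the signed continuation value of $(z,\xi)$. It depends only on $y,W_{j+1},\dots,W_k$. This proves the rank bound.

**Step 3. A product direction.** Use the norm $|B|=q^{1/4}\|B\|_2$ on $L_0$ and $L_k$, where $\|\cdot\|_2$ is Euclidean. On the other links use
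$$|B|=\max\{\|B\|_F,\ \sqrt q\,\|B\|_{\rm op}\}.$$

The tensor $B_0\otimes\dots\otimes B_k$ defines the form $B_0^\top W_1B_1W_2\cdots B_{k-1}W_kB_k$. For standard Gaussian $W_j$ and fixed $v$, the vector $v^\top W_j$ is $\|v\|_2$ times a standard Gaussian vector. The form therefore has the law of
$$\|B_0\|_2\,\|B_k\|_2\,g\prod_{j=1}^{k-1}\|B_j^\top g_j\|_2,$$
with independent standard Gaussians $g,g_j$. Gaussian concentration bounds the $L^q$ norm of $\|B^\top g_j\|_2$ by $\|B\|_F+c\sqrt q\|B\|_{\rm op}$. Also $\|g\|_q\le\sqrt q$. So the form has $L^q$ norm at most $c^k\prod_j|B_j|$.

Combine this with Lemma 9, (6), (7), and $|\mathcal Z_t|m_t\Lambda_t\le w$. We obtain
$$I(\mathcal T)>\big(\sqrt{K_1}/(cw)\big)^k\,\theta(p). \tag{8}$$

Choose extreme points $\Gamma_0,\dots,\Gamma_k$ of the dual balls that attain $I(\mathcal T)$. The two ends have Euclidean norm $q^{1/4}$. For any other link, the dual ball is the convex hull of the Frobenius unit ball and the nuclear-norm ball of radius $\sqrt q$. Hence either $\Gamma_j=\sqrt q\,ab^\top$ with unit vectors $a,b$, which we call a *fixed* link, or $\|\Gamma_j\|_F\le1$, which we call a *random* link.

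**Step 4. Planting.** Set $x_1=\Gamma_0$ and $y_k=\Gamma_k$. For a fixed link, set $y_j=q^{1/4}a$ and $x_{j+1}=q^{1/4}b$. For a random link with singular value decomposition $\Gamma_j=\sum_i\varsigma_ia_ib_i^\top$, draw fresh uniform signs $\sigma_i$ and set
$$y_j=\sum_i\sqrt{\varsigma_i}\,\sigma_ia_i,\qquad x_{j+1}=\sum_i\sqrt{\varsigma_i}\,\sigma_ib_i.$$
The links are independent, and $\mathbb E\,y_jx_{j+1}^\top=\Gamma_j$.

Let $\tau=(600D)^{-1/2}$. For $\eta\in\{\pm1\}^k$, put $W_j=\tau\eta_jx_jy_j^\top$. Let $p'=p+u/2$ on the layers in $J$, and $p'=p$ elsewhere.

Average $\mathbb E_\sigma\theta(p')$ over all $\eta$ with $\prod_j\eta_j=-1$. Terms indexed by nonempty proper subsets of $J$ cancel, leaving
$$\theta(p)-(\tau/2)^kI(\mathcal T).$$
By (8), this is negative when $c_1$ is large enough. Fix an $\eta$ with $\mathbb E_\sigma\theta(p')<0$. Since $\theta(p')$ has degree at most $2k$ in the signs, (F1) gives
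$$\mathbb P(\theta(p')<0)\ge e^{-4k}/4.$$

Each entry $(O_rW_{j,r})(\xi)$ has the form $\pm\tau\langle x_j,a\rangle\langle y_j,b\rangle$, with deterministic $a,b$ of norm at most one. Each inner product is either bounded by $q^{1/4}$ or is a sum of independent signed terms with variance at most $\max_i\varsigma_i\le1$. There are at most $2d$ such sums. By Hoeffding's inequality, all are at most $\sqrt{15\ell}$ in absolute value, except with probability $4de^{-7.5\ell}\le e^{-4k}/8$.

In that case every entry is at most $15\sqrt{q+\ell^2}$ in absolute value. The hypothesis gives $N_r\nu_r(\xi)\ge N_rp_r(\xi)/w\ge900(q+\ell^2)$, so $|U_r(\xi)|\le\nu_r(\xi)/2$. Thus the event
$$\mathcal A=\{\theta(p')<0,\ \ |U_r|\le\nu_r/2\text{ for all }r\}$$
has probability at least $e^{-4k}/8$. On $\mathcal A$, the array $p'$ is a positive model. Let $\Pi$ be its law given $\mathcal A$.

**Step 5. Second moment.** Consider a table with $N_r$ entries for every row in the layers $J$. Let $Q_s$ be its law when the signs are drawn conditionally on $\mathcal A$ and the entries are then drawn independently from $\nu_r+sU_r$. Put $F=dQ_1/dQ_0$, which is positive. For two independent conditioned copies $W,\tilde W$,
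$$\mathbb E_{Q_0}F^2=\mathbb E\prod_{j,r}\Big(1+\frac{\langle W_{j,r},\tilde W_{j,r}\rangle}{N_r}\Big)^{N_r}\le\mathbb E\exp\sum_j\langle W_j,\tilde W_j\rangle.$$

We have $\langle W_j,\tilde W_j\rangle=\tau^2R_{j-1}R_j$. Here $R_j=\sqrt q$ for the ends and the fixed links, and $R_j=\sum_i\varsigma_i\sigma_i\tilde\sigma_i$ for the random links. The exponent is therefore at most $\tau^2V$, where $V=\sum_{j=0}^kR_j^2$.

Before conditioning, the $R_j$ are independent. The random ones are $1$-sub-Gaussian, so they satisfy $\mathbb Ee^{R_j^2/4}\le\sqrt2\le e^{q/4}$. Hence $\mathbb Ee^{V/4}\le e^{kq/2}$. Conditioning both copies on $\mathcal A$ increases this bound to at most $64e^{8k}e^{kq/2}\le e^{7kq}$. Jensen's inequality now gives
$$\log\mathbb E_{Q_0}F^2\le28\tau^2kq\le q/20.$$

**Step 6. Reversing the divergence.** The density of $Q_{1/2}$ with respect to $Q_0$ is $\mathsf TF$. Hölder's inequality and $\mathbb EF=1$ give $(\mathbb E\sqrt F)^2\ge1/\mathbb EF^2$. By (F2),
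$$\mathrm{KL}(Q_0\|Q_{1/2})=-\mathbb E_{Q_0}\log\mathsf TF\le\log\mathbb E_{Q_0}F^2\le q/20.$$

Keep each entry of row $r$ with probability $\alpha_r$, and otherwise replace it by a draw from $(p_r-\alpha_r\nu_r)/(1-\alpha_r)$. This single channel turns $Q_0$ into a table from $p$, and $Q_{1/2}$ into a table from $p'\sim\Pi$.

Let the procedure read its successive draws of each perturbed row from the table. Then $\mathcal E$ is determined by the table and by independent randomness with the same law under both models. Data processing gives
$$q/20\ge\mathrm{kl}(1/2,\delta)=-\tfrac12\log(4\delta(1-\delta)).$$
The right side is at least $q/15$. Indeed, this holds at $\delta=1/4$, and the difference increases as $\delta$ decreases. This contradiction proves the lemma. □

## D PROOFS OF THEOREMS 2 AND 3

### D.1 PROOF OF THEOREM 2

**Upper bounds.** By Lemma 4, look $j$ fails with probability at most $(\delta/2)(j+2)^{-2}$. These probabilities sum to less than $\delta$.

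By Proposition 1(c), the premise of Lemma 4(b) holds once
$$2^jn_{\rm init}\ge c\,(q_j/q)\,D^2(n^*+n_0).$$
Since $2^j/q_j$ increases, this holds at every look from some first index $j_*$ onward. Each such look uses fresh data and stops with probability at least $31/32$. So the rule terminates almost surely, and $\mathbb E_pT\le3\cdot2^{j_*}n_{\rm init}$.

For $n_{\rm init}=1$, solving for $j_*$ gives the adaptive bound. For $n_{\rm init}=\lceil cD^2\log(2D)(n^*+n_0)\rceil$, we have $j_*=0$. Every initial size gives a $\delta$-correct rule, so this proves the upper bound in (2).

**Lower bound.** By symmetry assume $\theta(p)>0$. Take a $\delta$-correct procedure with $\mathbb E_pT<\infty$. Put
$$n=8\,\mathbb E_pT+900wn_0,\qquad N_r=\lceil4n\omega(r)\rceil\le5n\omega(r).$$
Markov's inequality gives $\mathbb P_p(T>n)\le1/8$.

Each episode visits $r$ with conditional probability at most $2\omega(r)$. By Chernoff's bound, some row exceeds its budget within $n$ episodes with probability at most $\sum_re^{-2n\omega(r)/3}\le1/8$.

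The procedure therefore selects $\pi$ within the budgets with probability at least $1/2$. Lemma 5 and Proposition 1(a) give $n^*\le5c_1D^3w^2n$. Rearranging proves the claim. □

### D.2 PROOF OF THEOREM 3

Under any policy, the probability of state $s$ at stage $h$ lies in $[\bar\omega_h(s)/\Lambda,\ \Lambda\bar\omega_h(s)]$. Each $\theta_{h,s,a}$ is a two-policy gap with at most $H$ layers and width at most $\Lambda$.

**Lower bound.** Take a $\delta$-correct procedure with $\mathbb E_pT<\infty$. Let $v_{h,s,a}$ be its expected number of visits to $(h,s,a)$. Then
$$\sum_av_{h,s,a}\le\Lambda\bar\omega_h(s)\,\mathbb E_pT.$$
Put $n=16\,\mathbb E_pT+900\Lambda n_1$ and $f_{h,s}=900\Lambda n_1\bar\omega_h(s)/A$.

Fix a suboptimal triple $(h,s,a)$ with $h<H$. Give its row the budget $\lceil16v_{h,s,a}+f_{h,s}\rceil$. Give each optimal row $(t,s',\pi^*_t(s'))$ used by $\theta_{h,s,a}$ the budget $\lceil2\Lambda n\bar\omega_t(s')\rceil$. These budgets satisfy the hypothesis of Lemma 5.

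By Markov's inequality, the events that $T>n$ and that row $(h,s,a)$ exceeds its budget each have probability at most $1/16$. By Chernoff's bound, some optimal row exceeds its budget within $n$ episodes with probability at most $1/8$. So the procedure outputs $\pi^*$ within all budgets with probability at least $1/2$.

At a positive model with $\theta_{h,s,a}<0$, a deviation at a reachable state improves on $\pi^*$. That output then has probability at most $\delta$.

Let $K_2=c_1H^3\Lambda^2$. Apply Lemma 5, and then use Proposition 1(a) to remove the noise from the optimal row at stage $h$. This gives
$$N_{h,s,a}(3K_2\Lambda n)\le2K_2(16v_{h,s,a}+f_{h,s}).$$
The sum over $a$ is at most $2K_2\Lambda n\bar\omega_h(s)$. Hence $n^\circ\le3K_2\Lambda n$, which is the stated bound.

**Correctness.** A trial runs at most $HSA^3$ looks, and each round uses fresh episodes. All its looks satisfy Lemma 4, except with probability $(\delta/2)(j+2)^{-2}$. In that case, backward induction shows that no optimal action is removed, so a completed trial returns an optimal policy. Summing over trials proves $\delta$-correctness.

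**Cost.** Consider trial $j$ on the event that all its looks satisfy Lemma 4. Put $n'=(2q_j/q)(n^\circ+n_1)$, and let $N'_{h,s,a}$ be defined like $N_{h,s,a}$ with moment order $q_j$. Proposition 1(c) gives
$$\sum_{a\ne\pi_h^*(s)}N'_{h,s,a}(n')\le n'\bar\omega_h(s).$$

Suppose $m\ge2$ actions are active at $(h,s)$. At most $m/4$ suboptimal actions have $N'_{h,s,a}(n')\ge4n'\bar\omega_h(s)/m$. Take any other active suboptimal action $a$ and compare it with $a^*=\pi^*_h(s)$.

Both stage-$h$ rows have occupancy at least $\bar\omega_h(s)/(\Lambda m)$, and the later optimal rows have occupancy at least $\bar\omega_t(s')/\Lambda$. The stage-$h$ noise enters only through the difference of the two rows, and $\Sigma(p_{h,s,a^*})\preceq\Lambda\Sigma(p_{h,s,a})$. With $K'=c_0H^2$, Proposition 1(a) therefore bounds the Gaussian error in Lemma 4(b) by
$$\Phi_{q_j}^{h,s,a}\Big(\frac{2^j\bar\omega_h(s)}{16K'\Lambda^2m},\ \frac{2^j}{8K'\Lambda}\Big).$$
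This is at most $\theta_{h,s,a}(p)$ when $2^j\ge64K'\Lambda^2n'$. The same condition ensures the required counts, so $a$ is removed.

At most $\lfloor1+m/4\rfloor\le m/2$ actions survive the round. The trial is therefore completed. It uses at most $H\lceil\log_2A\rceil2^j$ episodes, and the geometric summation of Appendix D.1 gives the stated expectation. □

## E PROOFS OF THE CONSEQUENCES

Let $g$ be a standard Gaussian scalar, and let $\chi_k$ be the length of a standard Gaussian vector in $\mathbb R^k$. We use $\|g\|_q\asymp\sqrt q$ and $\|\chi_k\|_q\asymp\sqrt{k+q}$.

### E.1 PROOF OF COROLLARY 6

With input laws $\mu_0,\mu_1$, the gap is $(\mu_0-(1-\varepsilon)\mu_1)^\top m-\varepsilon/2$. It equals $\varepsilon\Delta$ at the reference. Each input row has budget $n/2$, and response row $\xi$ has budget $n\mu(\xi)$.

The two first-order terms are Gaussian, with variances of order $\kappa^2/n$ and $\varepsilon^2/n$. By Proposition 1(a), the second-order term has $L^q$ norm of the same order as $n^{-1}g_1^\top Pg_2$. Here $g_1,g_2$ are independent standard Gaussian vectors and $P$ is the projection orthogonal to $\sqrt\mu$. This variable has the law of $n^{-1}\chi_{C-1}g$, with independent factors. Proposition 1(b) gives
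$$\Phi_q\asymp(\varepsilon+\kappa)\sqrt{q/n}+\sqrt{q(C+q)}/n.$$

Merging the input rows gives the gap $\varepsilon(\mu^\top m-1/2)$, for which
$$\Phi_q\asymp\varepsilon\sqrt{q/n}+\varepsilon\sqrt{q(C+q)}/n.$$
Solve (1) in each case and apply Theorem 2 with $D=2$. □

### E.2 PROOF OF COROLLARY 7

Every layer has identical rows and no bypass, so $w=1$. If $1\notin J$, the two policies cancel in $\theta_J$. If $1\in J\ne[D]$, a signed measure of total mass zero enters a layer with identical rows, which annihilates it. Only $\theta_{[D]}$ remains.

Let $P$ project onto the zero-sum vectors of $\mathbb R^S$. The difference of the two first-layer noises has covariance $4P/(nS)$. Each middle row has covariance $P/n$. Each terminal success probability has variance $S/(4n)$. Conditioning layer by layer, $\theta_{[D]}(G)$ has the law of
$$n^{-D/2}\,g\prod_{i=1}^{D-1}\chi^{(i)}_{S-1},$$
with independent factors. This gives $n^*$. Since $n_0$ does not depend on $\Delta$, Theorem 2 gives the bounds on $T^*$.

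It remains to show that $T_{\rm KL}\le6q\Delta^{-2/D}$ when $\Delta\le S^{-D}$. Fix $p'$ with $\theta(p')<0$, and put $\mathcal I=\sum_r\omega(r)\mathrm{KL}(p_r\|p'_r)$. We use $\mathrm{KL}(p_r\|p_r')\ge\sum_\xi(\sqrt{p_r(\xi)}-\sqrt{p'_r(\xi)})^2$.

If some entry of $p'$ exceeds twice that of $p$, then
$$\mathcal I\ge(\sqrt2-1)^2/S^2\ge\Delta^{2/D}/6.$$

Otherwise $\mathcal I\ge\sum_te_t/6$, where
$$e_t=\sum_{r\in\mathcal R_t}\omega(r)\sum_\xi\frac{(p'_r(\xi)-p_r(\xi))^2}{p_r(\xi)}.$$
The difference of the two first-layer perturbations has squared length at most $4e_1/S$. A middle perturbation has squared Frobenius norm $e_t$. The terminal perturbation has squared length $Se_D/4$. Hence
$$\Delta^2\le\theta_{[D]}(p'-p)^2\le\prod_te_t.$$
Some $e_t$ is therefore at least $\Delta^{2/D}$, and again $\mathcal I\ge\Delta^{2/D}/6$. Finally, $\mathrm{kl}(\delta,1-\delta)\le q$. □

### E.3 PROOF OF PROPOSITION 8

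Hoeffding's inequality and a net argument give a tensor $\mathcal T\in\{\pm1\}^{b\times b\times b}$ with $|\mathcal T(x,y,z)|\le c\sqrt b$ for all unit vectors $x,y,z$.

Each of the three layers has one row on $[b]\times\{\pm1\}$, uniform at the reference. The bypass labels record all earlier outcomes, so $w=2b$. After outcomes $(i_t,\sigma_t)$, policy $\pi$ earns $\Delta+\sigma_1\sigma_2\sigma_3\mathcal T_{i_1i_2i_3}$ and policy $\rho$ earns zero. Thus
$$\theta=\Delta+\mathcal T(x^1,x^2,x^3),\qquad x_i^t=p^t(i,+)-p^t(i,-).$$
At the reference, the noise in the $x_i^t$ is uncorrelated with variance $1/(bn)$. So $\Phi_2=n^{-3/2}$ and $n^*\ge\Delta^{-2/3}$.

If $\theta<0$, some row is at Euclidean distance at least $c^{-1}(\Delta/\sqrt b)^{1/3}$ from uniform. For $0<\epsilon<1$, uniformity on $k$ letters can be distinguished from Euclidean distance at least $\epsilon/\sqrt k$, with error probability $1/3$, using $c\sqrt k/\epsilon^2$ samples (Diakonikolas et al., 2015). For small $\Delta$, a majority vote therefore tests each row with error at most $1/(24b)$ in $c\,b^{-1/6}\log(b)\,\Delta^{-2/3}$ episodes.

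Select $\pi$ if all three tests accept uniformity. Otherwise run the tuned rule of Theorem 2 with error probability $1/8$. This procedure is $1/4$-correct. At the reference, the fallback runs with probability at most $1/(8b)$, and its expected cost is at most $c(n^*+n_0)$ by Proposition 1(c). The claim follows once $\Delta$ is small enough that $n^*\ge n_0$. □
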